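# ON POINTWISE RATE OPTIMALITY IN $k$-MONOTONIC REGRESSION WITH DOUBLING DESIGNS

Claude

*Autonomous unpublished manuscript*

Let $Y_i=m_i+e_i$ be observed at fixed points $t_1<\dots<t_n$, and suppose the $k$th divided differences of $m$ are non-negative. Let $\hat m$ be the least squares estimator under this restriction. When $k=1$ the max-min formula bounds its error at a point by partial sums of the $e_i$. We prove a bound of this kind for every $k$, provided the spacings of the $t_i$ satisfy a doubling condition.

Suppose in addition that the errors are independent and centered, with bounded moments of sufficiently high order. Then at every observation point, and for every $m$, the mean error of $\hat m$ is at most a constant times the local modulus of continuity. For normal errors this matches the two-point lower bound. For equally spaced points we obtain the rate $n^{-k/(2k+1)}$ at interior points near which $m^{(k)}$ is bounded. Where $m^{(k)}$ is bounded away from zero, the knots of $\hat m$ are $O_P(n^{-1/(2k+1)})$ apart. This settles a regression form of the gap problem of Balabdaoui and Wellner.

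*Key words and phrases.* Monotonic regression, $k$-monotone regression, least squares, local modulus of continuity, gap problem.

## 1. Summary.

Let $k$ and $n>k$ be positive integers and let $t_1<\dots<t_n$ be fixed real numbers. For a sequence $f=(f_i)$, regarded as a function of the $t_i$, define the divided differences

$$\partial_0f(i)=f_i,\qquad \partial_jf(i)=\frac{\partial_{j-1}f(i+1)-\partial_{j-1}f(i)}{t_{i+j}-t_i}.\tag{1}$$

Let $K$ be the cone of those $f\in R^n$ with $\partial_kf(i)\ge0$ for $1\le i\le n-k$. We observe $Y=m+e$ with $m\in K$, and $\hat m$ is the point of $K$ nearest to $Y$. The case $k=1$ is monotonic regression and the case $k=2$ is convex regression.

For an index $x$ and $\varepsilon>0$, the local modulus of continuity at $m$ is

$$\omega_x(\varepsilon)=\max\Big\{|g_x-m_x|:\ g\in K,\ \sum_{i=1}^n(g_i-m_i)^2\le\varepsilon^2\Big\}.\tag{2}$$

It is positive, since constants may be added to $m$.

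An *interval* is a finite nonempty set of consecutive integers, and $T(I)=\sum_{i\in I}(t_{i+1}-t_i)$. We assume that for some constant $\kappa$

$$T(I)\le\kappa\,T(J)\quad\text{for all intervals } J\subset I\subset[1,n-1]\text{ with }\#I\le2\,\#J.\tag{3}$$

This holds, with $\kappa$ independent of $n$, if all spacings are within a fixed factor of each other. It also holds for $t_i=(i/n)^a$ with any fixed $a>0$.

Our object is to prove under (3) that

$$E|\hat m_x-m_x|\le C\,\omega_x(\sigma)\qquad\text{for all } n,\ \text{all } m\in K,\ \text{and } 1\le x\le n.\tag{4}$$

Here the errors are independent with mean zero and $E|e_i|^{r_0}\le\sigma^{r_0}$, and $C$ and $r_0$ depend only on $k$ and $\kappa$. There is no logarithmic factor and no smoothness assumption. For normal errors, no estimator can have risk of smaller order than $\omega_x(\sigma)$ both at $m$ and at the maximizer in (2).

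Section 2 sets up a summation by parts. Section 3 treats arbitrary errors and contains the main inequality, which is deterministic. Section 4 treats independent errors. In each of these two sections an example and the theorems precede the proofs. Section 5 describes what remains open.

Hanson, Pledger and Wright [13] derived consistency and rates of consistency for $k=1$ from the max-min formula and maximal inequalities, and they asked whether their rates are sharp. Local optimality for $k=1$ was later shown by Cator [4]. For $k=2$, consistency is due to Hanson and Pledger [12], the rate $n^{-2/5}$ to Mammen [15], and the limit law to Groeneboom, Jongbloed and Wellner [11]. Other local shapes are treated in [6] and [10]. The benchmark (2) localizes the modulus of Donoho and Liu [8]. It was developed for monotone and convex functions by Cai, Low and Xia [3] and Cai and Low [2], who attained it with specially constructed procedures. Uniform rates for various least squares estimators are obtained by local perturbation in [16] and [18].

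For $k\ge3$ there are global risk bounds [5], [15], but we know of no earlier proof of the pointwise rate $n^{-k/(2k+1)}$ for least squares. Balabdaoui and Wellner [1] identified the obstacle, in the setting of $k$-monotone densities, as the *gap problem* of bounding the distance between knots. Their solution was conditional on a conjecture about Hermite spline interpolation. Our Theorem 4 solves the corresponding regression problem unconditionally, and (4) goes beyond it by covering every $m$.

Our proof uses no interpolation. It shows that the influence of the errors decays geometrically along a chain of intervals whose lengths are set by the knots of $\hat m$. Energy arguments of this type are classical in elasticity [17] and for projections onto fixed spline spaces [9]. Lemma 5 uses the boundary of a moment cone, as in [14]. Measuring the error by the distance between knots, as in Theorem 1(a), was proposed for $k=2$ in [7].

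## 2. Preliminaries.

The letters $C$ and $c$ denote positive constants depending only on $k$ and $\kappa$. Write

$$B(x,b)=\{i\in\mathbb Z:|i-x|\le b\},\qquad M_f(W)=\max_{I\subset W}\Big|\sum_{i\in I}f_i\Big|,$$

where the maximum is over intervals. Zeros are discarded when sign changes are counted. A sequence $f$ *alternates weakly* at $i_0<\dots<i_j$ if the numbers $(-1)^pf(i_p)$ are all $\ge0$ or all $\le0$.

We extend the design to all integer indices by reflecting the sequence of spacings repeatedly at its ends. Condition (3) persists with a constant depending only on $\kappa$. Indeed, if $\#I\le2(n-1)$, the folding map $\pi$ onto $[1,n-1]$ is at most two-to-one on $I$, so

$$T(I)\le2T(\pi I)\le2\kappa^2T(\pi J)\le2\kappa^2T(J).$$

Otherwise both intervals have at least $n-1$ elements, and for every such interval $T(I)/\#I$ is comparable to $(t_n-t_1)/(n-1)$.

Put $d_0=1$ and $d_j(i)=t_{i+j}-t_i$ for $1\le j\le k$. Iterating (3) gives, with $c_a>0$ depending also on $a$,

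$$d_1\le d_j\le Cd_1\quad(1\le j\le k),\qquad T(J)\ge c_aT(I)\ \text{ if } J\subset I\text{ and } \#J\ge a\,\#I.\tag{5}$$

For a finitely supported sequence $v$ define

$$R_0=v,\qquad R_{j+1}(i)=\sum_{l\le i}d_j(l)R_j(l),\qquad \rho=(-1)^{k-1}d_kR_k.\tag{6}$$

For any sequence $f$ define

$$F_f(s)=\sum_{j=0}^{k-1}(-1)^jR_{j+1}(s-1)\,\partial_jf(s).\tag{7}$$

If $a_j=d_j(i)R_j(i)\partial_jf(i)$, then $F_f(i+1)-F_f(i)=\sum_{j<k}(-1)^j(a_j+a_{j+1})$. This sum telescopes, and therefore

$$F_f(s)=\sum_{i<s}\big[v_if_i+\rho_i\,\partial_kf(i)\big].\tag{8}$$

Now let $h=\hat m-m$. Extend $h$ and $e$ by zero outside $[1,n]$, and take $v=e-h$, the residual. The Kuhn–Tucker conditions provide multipliers $\lambda_i\ge0$ with

$$\sum v_if_i=-\sum\lambda_i\,\partial_kf(i)\quad\text{for all } f.$$

They vanish outside $[1,n-k]$ and wherever $\partial_k\hat m(i)>0$. By (8), $\sum(\rho_i-\lambda_i)\partial_kf(i)=0$ for every finitely supported $f$. Both $\rho$ and $\lambda$ vanish for $i\le0$. If they differed, the indicator of the first index where they do so would violate this identity. Hence $\rho=\lambda$.

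Call $i$ a *knot* if $i\notin[1,n-k]$, or if $i\in[1,n-k]$ and $\partial_k\hat m(i)>0$. Then

$$\rho\ge0,\qquad \rho_i=0\ \text{ at knots},\qquad \partial_kh(i)\le0\ \text{ at all other indices}.\tag{9}$$

In particular $\rho\,\partial_kh\le0$. So for $s<s'$, (8) gives

$$\sum_{s\le i<s'}h_i^2\le\sum_{s\le i<s'}e_ih_i+F_h(s)-F_h(s').\tag{10}$$

## 3. The case of arbitrary errors.

In this section $e$ is any vector in $R^n$. As an example take $k=1$. If $x+b\le n$, the max-min formula gives

$$\hat m_x-m_x\le m_{x+b}-m_x+\max_{1\le i\le x}\frac{e_i+\dots+e_{x+b}}{x+b-i+1}.\tag{11}$$

This is the inequality behind the one-dimensional results of [13]. Theorem 1 replaces it for general $k$.

For integers $x,y$ and positive integers $b,l$ put

$$D(x,b;y,l)=\frac{b+l+|x-y|}{\sqrt{bl}},\qquad e^*(x,b)=\sup_{y,l}\ D(x,b;y,l)^{-\beta}\,\frac{M_e(B(y,l))}{\sqrt l}.\tag{12}$$

Thus $e^*(x,b)$ is a maximum of normalized partial sums, discounted as their position and length move away from $x$ and $b$.

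**THEOREM 1.** *Assume (3). There are constants $\beta\in(0,1)$ and $C$, depending only on $k$ and $\kappa$, such that the following hold for all $m\in K$, $e\in R^n$ and $1\le x\le n$.*

(a) *If $b$ is a positive integer and $B(x,b)$ contains fewer than $k/2$ knots, then*
$$|\hat m_x-m_x|\le C\,b^{-1/2}e^*(x,b).$$

(b) *If $\varepsilon>0$ and $b=\lceil\varepsilon^2/\omega_x(\varepsilon)^2\rceil$, then*
$$|\hat m_x-m_x|\le C\,\omega_x(\varepsilon)\big[1+e^*(x,b)/\varepsilon\big].$$

The proof needs five lemmas. The first controls the $R_j$ where knots are plentiful. The next two control $h$ where knots are scarce.

**LEMMA 1.** *Let $v$ be any finitely supported sequence. If the sequence $\rho$ in (6) alternates weakly at $k+1$ points of an interval $W$, then*
$$\max_W|R_j|\le C\,T(W)^{j-1}M_v(W),\qquad 1\le j\le k.$$

PROOF. An increment of $R_{j+1}$ is a sum of values of $R_j$ with positive weights. So if $R_{j+1}$ alternates weakly at $j+2$ points of $W$, then $R_j$ does so at $j+1$ points of $W$. Hence each of $R_1,\dots,R_k$ takes a value $\ge0$ and a value $\le0$ on $W$, and its maximum modulus there is at most its oscillation. The oscillation of $R_1$ is at most $M_v(W)$. By (5), that of $R_{j+1}$ is at most $CT(W)\max_W|R_j|$. ∎

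**LEMMA 2.** *Let $s<s'$ and $T\ge t_{s'}-t_s$. Suppose $\partial_kf$ has at most $k-1$ sign changes on $[s,s')$, and $|\partial_jf|\le AT^{-j}$ at $s$ and at $s'$ for $0\le j<k$. Then $|f|\le CA$ on $[s,s']$.*

PROOF. By (5) there is a constant $C_0\ge1$ with $\sum_{s\le i<s'}d_j(i)\le C_0T$ for $1\le j\le k$. Suppose that $G=\max_{[s,s']}|f|$ exceeds $2(2C_0)^kA$, and put $G_j=G(2C_0T)^{-j}$. We show that for $0\le j\le k$ there are $j+1$ points of $[s,s')$ at which $\partial_jf$ has alternating signs and modulus at least $G_j$.

This is clear for $j=0$. Suppose it holds for some $j<k$. At $s$ and $s'$ we have $|\partial_jf|<G_j/2$. Adjoin these two points. The $j+2$ successive increments of $\partial_jf$ then alternate in sign and have modulus at least $G_j/2$. They are sums of $d_{j+1}\partial_{j+1}f$ over consecutive disjoint subintervals of $[s,s')$. Each subinterval therefore contains a point at which $\partial_{j+1}f$ has the sign of the increment and modulus at least $G_{j+1}$.

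For $j=k$ we obtain $k$ sign changes, a contradiction. ∎

**LEMMA 3.** *Let $L\ge k$ be an integer, $W=B(x,L)$, $T=T(W)$ and $A=L^{-1}\sum_W|f_i|$. Suppose that $L\le100k$, or that $\partial_kf$ has at most $k-1$ sign changes on $W$. Then:*

(i) *$A\le CM_f(W)/L$.*

(ii) *Every interval $J\subset[x-L,x+L-k]$ with $\#J\ge L/20$ contains a point $s$ with $|\partial_jf(s)|\le CAT^{-j}$ for $0\le j<k$.*

(iii) *On $B(x,L/2)$, both $\max|f|$ and the total variation of $f$ are at most $CA$.*

PROOF. If $L$ is bounded by a constant, then $A$, $M_f(W)$ and $\max_W|f|$ are comparable, and every spacing in $W$ is at least $cT$. All three assertions follow. So we may assume that $L$ is large and that the hypothesis on sign changes holds.

Taking a divided difference lowers the number of sign changes by at most one. Hence each $\partial_jf$ with $0\le j\le k$ has fewer than $2k$ sign changes on $W$. The case $j=0$ gives (i).

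It also follows that $J$ contains an interval $J_0$ with $\#J_0\ge cL$ on which none of these sequences changes sign. On $J_0$ each $|\partial_jf|$ with $j<k$ is monotone. Let $J_{j+1}$ be the middle third of $J_j$, up to rounding, for $0\le j<k$. Every third that arises has at least $cL$ elements, and so has length at least $cT$ by (5).

By monotonicity, $\max_{J_1}|f|$ is at most the minimum of $|f|$ over one of the outer thirds of $J_0$. So it is at most $CA$. Next let $1\le j<k$ and suppose $|\partial_{j-1}f|\le CAT^{1-j}$ on $J_j$. Then the sum of $d_j|\partial_jf|$ over $J_j$, less its last point, is at most $CAT^{1-j}$. Monotonicity gives $|\partial_jf|\le CAT^{-j}$ on $J_{j+1}$. Any $s\in J_k$ satisfies (ii).

Now apply (ii) on each side of $B(x,L/2)$ and use Lemma 2. This bounds $\max|f|$. It also bounds the variation, because $f$ has at most $2k$ monotone pieces. ∎

There is a scale at which Lemmas 1 and 3 both apply. Call an interval *rich* if it contains points $i_0<\dots<i_k$ such that $i_p$ is a knot for every even $p$, or for every odd $p$. A rich interval contains at least $k/2$ knots. By (9), $\rho$ alternates weakly at $k+1$ points of any rich interval. Again by (9), $\partial_kh$ has at most $k-1$ sign changes on any interval which is not rich.

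For $x\in\mathbb Z$ let $\ell(x)$ be the least integer $\ell\ge100k$ for which $B(x,\ell)$ is rich. It is finite, and

$$|\ell(x)-\ell(y)|\le|x-y|.$$

Lemma 1 applies to the residual on $B(x,\ell(x))$, and Lemma 3 applies to $h$ with $L=\ell(x)-1$.

**LEMMA 4.** *The constant $\beta\in(0,1)$ can be chosen, depending only on $k$ and $\kappa$, so that for every $x\in\mathbb Z$, with $\ell=\ell(x)$,*
$$|h_x|\le C\ell^{-1/2}e^*(x,\ell),\qquad |R_1(x)|\le C\ell^{1/2}e^*(x,\ell).$$

PROOF. Put $x_0=x$ and $\ell_p=\ell(x_p)$, where

$$x_{p+1}=x_p+\lfloor\ell_p/8\rfloor\quad(p\ge0),\qquad x_{p-1}=x_p-\lfloor\ell_p/8\rfloor\quad(p\le0).$$

The function $\ell(\cdot)$ is 1-Lipschitz and at least 100, so

$$\tfrac78\le\ell_{p\pm1}/\ell_p\le\tfrac87,\qquad \ell_p/10\le|x_{p\pm1}-x_p|\le\ell_p/7.\tag{13}$$

Define

$$W_p=B(x_p,\ell_p),\qquad H_p=\ell_p^{-1/2}\sum_{i\in W_p}|h_i|,\qquad Z_p=\ell_p^{-1/2}M_e(W_p).$$

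Only finitely many $H_p$ and $Z_p$ are nonzero.

By Lemma 3(ii) there is $s_p\in[x_p,x_{p+1})$ with $|\partial_jh(s_p)|\le C\,T(W_p)^{-j}\ell_p^{-1/2}H_p$ for $j<k$. Since $v=e-h$, Lemma 1 gives

$$\max_{W_p}|R_{j+1}|\le C\,T(W_p)^{j}\,\ell_p^{1/2}(H_p+Z_p),\qquad 0\le j<k.\tag{14}$$

The scale factors cancel in (7), leaving

$$|F_h(s_p)|\le CH_p(H_p+Z_p).\tag{15}$$

The intervals $I_p=[s_p,s_{p+1})$ partition $\mathbb Z$. Put $Q_p=\sum_{i\in I_p}h_i^2$. By (13),

$$I_p\subset[x_p,x_{p+2})\subset B(x_p,(\ell_p-1)/2).$$

So Lemma 3(iii) and Abel summation give $|\sum_{I_p}e_ih_i|\le CH_pZ_p$. By (10),

$$Q_p\le CH_pZ_p+F_h(s_p)-F_h(s_{p+1}).\tag{16}$$

We next bound the $H_p$ by the $Q_q$. We claim that $\ell_q\le C(0.9)^{|q-p|}\ell_p$ whenever $I_q$ meets $W_p$.

For $x_\nu\in W_p$ put $\delta_\nu=\ell_p-|x_\nu-x_p|$. The Lipschitz property gives $\ell_\nu\ge\delta_\nu$, and one further step away from $x_p$ lowers $\delta$ by at least $\ell_\nu/10$. Hence $\delta_\nu\le(0.9)^{|\nu-p|}\ell_p$. If that step stays in $W_p$, then also $\ell_\nu\le10\delta_\nu$. Suppose $I_q$ meets $W_p$ and $|q-p|\ge3$. Then these bounds apply to $\nu=q-1$ if $q>p$, and to $\nu=q+3$ if $q<p$. Together with (13) this proves the claim.

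Since $\#I_q\le\ell_q$, the Schwarz inequality now gives $H_p\le C\sum_q(0.95)^{|q-p|}Q_q^{1/2}$. A second application gives

$$H_p^2\le C\sum_q(0.95)^{|q-p|}Q_q.\tag{17}$$

Let $w_p=\exp(-\beta|p|)$ with $0<\beta\le1/50$. Then $0.95\exp(\beta)<0.97$ and $|w_p-w_{p-1}|\le2\beta w_p$. Using (17), (16) and (15) in turn,

$$\begin{aligned}\sum w_pH_p^2&\le C\sum w_pQ_p\\&\le C\sum w_pH_pZ_p+C\sum|w_p-w_{p-1}|\,|F_h(s_p)|\\&\le C\sum w_pH_pZ_p+C\beta\sum w_pH_p^2.\end{aligned}$$

The constants here do not depend on $\beta$. Fix $\beta$ so that the last coefficient is at most $1/2$. The Schwarz inequality then gives

$$H_0^2\le\sum w_pH_p^2\le C\sum w_pZ_p^2.$$

By (13), both $\ell_p$ and $|x_p-x|$ are at most $(8/7)^{|p|}\ell$, and $\ell_p\ge(7/8)^{|p|}\ell$. Therefore $D(x,\ell;x_p,\ell_p)\le3\exp(|p|/4)$, and

$$Z_p\le3\exp(\beta|p|/4)\,e^*(x,\ell).$$

It follows that $H_0+Z_0\le Ce^*(x,\ell)$. The first assertion now follows from Lemma 3(iii), and the second from (14). ∎

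The last lemma concerns a sequence $h$ which is large at $x$ although its partial sums are small. It shows that the constraint then permits a perturbation of comparable size concentrated near $x$. Write $a^-=\max(-a,0)$.

**LEMMA 5.** *Let $h$ be any sequence, $b\ge2k$ an integer, and $W=B(x,b)$. There is a sequence $u$ such that*
$$\partial_ku\ge-(\partial_kh)^-,\qquad \sum u_i^2\le C_1^2\,b\,u_x^2,\qquad |h_x|\le C\big(|u_x|+M_h(W)/b\big),$$
*where $C_1\ge1$ depends only on $k$ and $\kappa$.*

PROOF. Write $W=[a,a']$ and $T=T(W)$. Let $\mathcal G$ be the cone of sequences which vanish for $i<a+k$ and whose $k$th divided differences are non-negative on $W$ and zero off $W$. A member of $\mathcal G$ is determined by these differences on $W$, which may be any non-negative numbers.

Each $f\in\mathcal G$ agrees at the points $t_i$, $i>a'$, with a polynomial $P_f$ of degree less than $k$. The coefficient of $t^{k-1}$ in $P_f$ is $\sum_Wd_k\partial_kf\ge0$. The cone $\mathcal P=\{P_f:f\in\mathcal G\}$ is finitely generated, hence closed.

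Define $g,\phi\in\mathcal G$ by $\partial_kg=(\partial_kh)^-$ and $\partial_k\phi=T^{-k}$ on $W$. By (5), $0\le\partial_j\phi\le CT^{-j}$ on $[a,a'+1]$ for $j<k$. The coefficient of $t^{k-1}$ in $P_\phi$ is positive, so there is a largest $\Lambda\ge0$ for which $P_g-\Lambda P_\phi\in\mathcal P$. Choose $f\in\mathcal G$ with

$$P_f=P_g-\Lambda P_\phi.$$

We claim that

$$\text{if }\partial_k\xi\ge0\text{ on }W,\text{ then }\partial_k(\xi-f)\text{ has at most }k-1\text{ sign changes on }W.\tag{18}$$

By the choice of $\Lambda$, the polynomial $P_f$ is not interior to $\mathcal P$. So some nonzero linear functional $\Psi$ on the polynomials of degree less than $k$ is non-negative on $\mathcal P$ and zero at $P_f$. Write $\Psi(P)=\sum v_i'P(t_i)$ with $v'$ supported on $[a-k,a-1]$. Form $R_j'$, $\rho'$ and $F'$ from $v'$ by (6) and (7). Then (8) gives

$$\Psi(P)=F'_P(a'+1),\qquad \Psi(P_\gamma)=F'_\gamma(a'+1)=\sum_{i\in W}\rho'_i\,\partial_k\gamma(i)\quad(\gamma\in\mathcal G).$$

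Hence $\rho'\ge0$ on $W$, and $\rho'_i=0$ wherever $\partial_kf(i)>0$.

If (18) failed, $\rho'$ would alternate weakly at $k+1$ points of $W$. Since $M_{v'}(W)=0$, Lemma 1 would give $R_j'(a')=0$ for $1\le j\le k$. Then $\Psi=0$, a contradiction. This proves (18).

The divided differences of $g-f$ of order less than $k$ vanish at $a$, and equal those of $\Lambda\phi$ at $a'+1$. So (18) with $\xi=g$ and Lemma 2 give $|g-f|\le C\Lambda$ on $W$. Next use (18) with $\xi=h+g$, and apply Lemma 3(i) and (iii) to $h+g-f$. We obtain

$$|h_x|\le C\big(\Lambda+M_h(W)/b\big).$$

It remains to construct $u$. Let $\chi$ be a fixed smooth function supported in $(-1,1)$ with $\chi(0)=1$, and let $\tau=\min(t_x-t_{a+k},\,t_{a'}-t_x)$. By (5), $\tau\ge cT$. Put $\psi_i=c_1\chi((t_i-t_x)/\tau)$. A $k$th divided difference of a smooth function is a value of its $k$th derivative divided by $k!$. Also $\partial_k\psi=0$ off $W$. So $|\partial_k\psi|\le\partial_k\phi$ everywhere if the constant $c_1>0$ is small enough. Set

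$$u=f-g+\Lambda\phi\pm\Lambda\psi,$$

with the sign chosen so that $|u_x|\ge c_1\Lambda$. Then $u$ vanishes off $W$, $|u|\le C\Lambda$, and $\partial_ku\ge-\partial_kg\ge-(\partial_kh)^-$. ∎

PROOF OF THEOREM 1. The inequality $(l+A)(l+A')\ge l(A+A')$ for $A,A'\ge0$ shows that

$$D(x,b;y',l')\le D(x,b;y,l)\,D(y,l;y',l').$$

Since $D\ge1$ and $\beta<1$, it follows that

$$e^*(y,l)\le D(x,b;y,l)\,e^*(x,b).\tag{19}$$

If $b\le\ell(x)$, then $D(x,b;x,\ell(x))\le2(\ell(x)/b)^{1/2}$. So Lemma 4 gives

$$|h_x|\le Cb^{-1/2}e^*(x,b)\qquad\text{if } b\le\ell(x).\tag{20}$$

This proves (a), because an interval with fewer than $k/2$ knots is not rich.

Suppose instead that $b>\ell(x)$, and let $|y-x|\le b+1$. Then $\ell(y)\le2b$ and $D(x,b;y,\ell(y))\le5(b/\ell(y))^{1/2}$. Lemma 4 and (19) give $|R_1(y)|\le Cb^{1/2}e^*(x,b)$. Sums of $v$ over intervals are increments of $R_1$. Also $h=e-v$ and $M_e(B(x,b))\le2b^{1/2}e^*(x,b)$. Therefore

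$$M_h(B(x,b))\le Cb^{1/2}e^*(x,b)\qquad\text{if } b>\ell(x).\tag{21}$$

Now let $b$ be as in (b), write $\omega=\omega_x(\varepsilon)$, and put $b'=\lfloor\varepsilon^2/(2C_1\omega)^2\rfloor$. Since $b^{-1/2}\le\omega/\varepsilon$, it is enough to prove

$$|h_x|\le C\big(\omega+b^{-1/2}e^*(x,b)\big).\tag{22}$$

If $b'<2k$, then $b\le C$, and (22) follows from (19) and from (20) with $1$ in place of $b$. Otherwise $cb\le b'\le b$, and by (19) we may prove (22) with $b'$ in place of $b$. If $b'\le\ell(x)$, this is (20).

If $b'>\ell(x)$, take $u$ from Lemma 5 for the interval $B(x,b')$. On $[1,n-k]$ we have $(\partial_kh)^-\le\partial_km$. Hence $m+\theta u\in K$ for $0\le\theta\le1$, with $u$ restricted to $[1,n]$. Moreover

$$\Big(\sum u_i^2\Big)^{1/2}\le\frac{\varepsilon\,|u_x|}{2\omega}.$$

If $|u_x|\ge2\omega$, the choice $\theta=2\omega/|u_x|$ would contradict (2). So $|u_x|<2\omega$, and (22) follows from Lemma 5 and (21). ∎

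## 4. The case of independent errors.

In this section the $e_i$ are independent with mean zero. They need not have a common distribution.

For an example, let $m(t)$ be the expected fraction of a population that survives exposure to a drug for time $t$. If each organism has its own constant death rate, then $m$ is a mixture of exponentials, and $(-1)^km$ has non-negative $k$th divided differences for every $k$. If separate samples are used at the different $t_i$, the errors are independent and bounded. They then satisfy the hypotheses of all three parts of the next theorem.

**THEOREM 2.** *Assume (3). There are constants $r_0$ and $C$, depending only on $k$ and $\kappa$, such that the following hold for every $m\in K$ and $\sigma>0$.*

(a) *If $r\ge r_0$ and $E|e_i|^r\le\sigma^r$ for all $i$, then for $1\le x\le n$*
$$\big(E|\hat m_x-m_x|^r\big)^{1/r}\le C\sqrt r\ \omega_x(\sigma).$$

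(b) *If $E\exp(\lambda e_i)\le\exp(\lambda^2\sigma^2/2)$ for all $i$ and all real $\lambda$, then for $1\le x\le n$ and $z\ge1$*
$$P\{|\hat m_x-m_x|>C\,\omega_x(\sigma z)\}\le\exp(-z^2).$$

(c) *Under the hypothesis of (b), with probability at least $1-1/n$,*
$$|\hat m_x-m_x|\le C\sigma\sqrt{(\log n)/b}$$
*simultaneously for all $x,b\in\{1,\dots,n\}$ such that $B(x,b)$ contains fewer than $k/2$ knots.*

Part (a) contains (4). The next theorem is the standard two-point bound (compare [2], [8]). It shows that for normal errors (4) and (b) are sharp up to constants, at every $m$ and at every probability level.

**THEOREM 3.** *Let the errors be normal with variance $\sigma^2$. Fix $m\in K$, $x$ and $z>0$, and let $g$ attain the maximum in (2) with $\varepsilon=\sigma z$. Then every estimator $\tilde m_x$ satisfies*
$$\max_{f\in\{m,g\}}P_f\big\{|\tilde m_x-f_x|\ge\tfrac12\omega_x(\sigma z)\big\}\ge\Phi(-z/2),$$
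*where $\Phi$ is the standard normal distribution function.*

**THEOREM 4.** *Let $t_i=i/n$ and $m_i=m(t_i)$, where $m$ is a fixed function on $[0,1]$ all of whose $k$th divided differences are non-negative. Let the errors satisfy the hypothesis of Theorem 2(a), with $r$ and $\sigma$ independent of $n$. Fix $0<t<1$ and put $x=\lceil nt\rceil$.*

(a) *If $m$ has a bounded $k$th derivative near $t$, then for $0\le j<k$*
$$j!\,\partial_j\hat m(x)-m^{(j)}(t)=O_P\big(n^{-(k-j)/(2k+1)}\big).$$

(b) *Suppose $m^{(k)}$ exists and is bounded away from zero near $t$. Fix $p\ge1$, and let $i$ be the $p$th knot to the right, or to the left, of $x$. Then $t_i-t=O_P(n^{-1/(2k+1)})$.*

(c) *Suppose that near $t$ the function $m$ is a polynomial of degree less than $k$, or that $k\ge3$ and $m$ is such a polynomial plus a positive multiple of $(\,\cdot-t)_+^{k-1}$. Then $\hat m_x-m(t)=O_P(n^{-1/2})$.*

PROOF OF THEOREM 2. Put $r_0=4/\beta$ and let $r\ge r_0$. Under either hypothesis on the errors,

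$$\Big\|\sum_{i\in I}e_i\Big\|_r\le C\sigma(r\,\#I)^{1/2}$$

for every interval $I$. In case (a) this is the Marcinkiewicz–Zygmund inequality, and in case (b) it is the usual sub-Gaussian moment bound. By Doob's inequality the same bound holds for $\|M_e(I)\|_r$.

Given $(y,l)$, choose a power of two $l'\in[2l,4l)$ and a point $y'\in x+l'\mathbb Z$ with $|y-y'|\le l'/2$. Then $B(y,l)\subset B(y',l')$ and $D(y,l;y',l')\le5$. So restricting the supremum in (12) to the pairs $(y',l')$ changes it by at most a factor of 10. Since $\beta r\ge4$,

$$E\,e^*(x,b)^r\le(C\sigma\sqrt r)^r\sum_{p\ge1}\sum_{q\in\mathbb Z}\frac{b^2\,4^p}{(b+2^p+|q|2^p)^4}.$$

The double sum is at most $C\sum_pb^22^p(b+2^p)^{-3}\le C$. Therefore

$$\|e^*(x,b)\|_r\le C\sigma\sqrt r\qquad\text{for all } x\text{ and }b.\tag{23}$$

The integer $b$ in Theorem 1(b) is not random. Taking $\varepsilon=\sigma$ there proves (a).

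In the sub-Gaussian case take $r=r_0z^2$ in (23). Markov's inequality gives

$$P\{e^*(x,b)>C\sigma z\}\le\exp(-z^2).$$

Theorem 1(b) with $\varepsilon=\sigma z$ now proves (b). For (c), take $z^2=3\log n$, sum over the $n^2$ pairs $(x,b)$, and use Theorem 1(a). ∎

PROOF OF THEOREM 3. The events $\{|\tilde m_x-f_x|<\omega_x(\sigma z)/2\}$ for $f=m$ and $f=g$ are disjoint. By the Neyman–Pearson lemma, the two error probabilities of any test between $m$ and $g$ add up to at least $2\Phi(-z/2)$. ∎

PROOF OF THEOREM 4. We first bound the modulus. Suppose $b\ge k$ and $B(y,b)\subset[1,n-k]$. Let $\xi$ be a sequence such that, on $B(y,b)$, we have $|m-\xi|\le\delta$ and $\partial_k\xi$ is nonzero at no more than $(k-1)/2$ indices. For every $g\in K$ the sequence $\partial_k(g-\xi)$ has at most $k-1$ sign changes on $B(y,b)$. Lemma 3(iii) and the Schwarz inequality give

$$\omega_y(\varepsilon)\le C\big(\delta+\varepsilon b^{-1/2}\big).\tag{24}$$

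(a) Let $b=\lceil n^{2k/(2k+1)}\rceil$, and let $\xi$ be the Taylor polynomial of $m$ at $t$ of degree $k-1$. On $B(x,2b)$,

$$|m-\xi|=O((b/n)^k)=O(b^{-1/2}).$$

By (24) and Theorem 2, the quantity $A=b^{-1}\sum_{B(x,b)}|\hat m_i-\xi_i|$ has expectation $O(b^{-1/2})$.

Put $f=\hat m-\xi$ and $T=T(B(x,b))$, which is of order $n^{-1/(2k+1)}$. Lemma 3(ii) gives points $s<x<s'$ of $B(x,b)$ at which $|\partial_jf|\le CAT^{-j}$ for all $j<k$. Since $\partial_{k-1}f$ is non-decreasing, its bound holds throughout $[s,s']$. Summing repeatedly from $s$ gives the bounds of lower order there as well. Finally, $j!\,\partial_j\xi(x)=m^{(j)}(t)+O(1/n)$.

(b) Let $m^{(k)}\ge\eta>0$ near $t$, and keep the same $b$. Let $a$ be a positive integer. Consider a non-random interval $I=[y-b,\,y+kab+b]$ whose observation points lie in that neighborhood, and put $y_j=y+jab$ for $0\le j\le k$. If $I$ contains no knot, then $\hat m$ is a polynomial of degree less than $k$ on $I$. Hence

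$$\Big|\sum_{j=0}^k(-1)^j\binom kj h_{y_j}\Big|\ge\eta\,(ab/n)^k\ge\eta\,a^kb^{-1/2}.$$

Theorem 1(a) applies at each $y_j$, so $\sum_je^*(y_j,b)\ge c\eta a^k$. By (23) this event has probability $O(a^{-k})$, uniformly in $n$.

For fixed $a$ and large $n$, place $p$ consecutive disjoint intervals of this form on each side of $x$. With probability $1-O(pa^{-k})$ each contains a knot. The $p$th knot on either side is then within $O(pab/n)$ of $t$. Since $a$ is arbitrary, (b) follows.

(c) Use (24) with $b$ a small multiple of $n$. In the polynomial case take $\xi=m$. In the other case, replace $(t_i-t)_+^{k-1}$ by the sequence which is zero for $i<x$ and equals $\prod_{j=1}^{k-1}(t_i-t_{x-j})$ for $i\ge x$. The change is $O(1/n)$, and the new sequence has just one nonzero $k$th divided difference. In both cases $\omega_x(\sigma)=O(n^{-1/2})$, and Theorem 2(a) completes the proof. ∎

## 5. Concluding remarks.

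We have not been able to remove condition (3). For $k=1$ the spacings play no part, and weak consistency holds for every dense sequence of observation points [13]. We do not know whether (4) holds for general $k$ with a constant free of $\kappa$. Our theorems also do not cover independently sampled observation points, since their smallest spacings violate (3) for any fixed $\kappa$.

The exponent $\beta$ produced by Lemma 4 is small, so $r_0=4/\beta$ is large. For $k=1$, (11) shows that second moments are enough. It is natural to ask whether they are enough for every $k$. Independence matters less, since the upper bounds use it only to estimate the moments of $M_e(I)$.

Finally, the constraint has been imposed through divided differences at the observation points. For $k\ge3$, not every member of $K$ extends to a function whose $k$th divided differences are non-negative on the whole line. We have not treated least squares over that smaller class, nor the density estimators of [1]. Both have continuous analogues of the knots used here, and the density form of the gap problem may yield to a version of Lemma 4.
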